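# A Scalable $O(1/t)$ Gradient Method for Network Resource Allocation with Heterogeneous Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present an accelerated dual method for the Network Utility Maximization (NUM) problem in the fluid model of congestion control, with arbitrary fixed propagation delays. The fast dual gradient method for this problem works in synchronous rounds, uses a common iteration counter, and is tuned to the worst-case curvature of the utilities. Our method needs none of these. We assume that the demands have elasticity bounded above and away from zero, as is the case for weighted $\alpha$-fair utilities. We show that, apart from an exponentially decaying transient, the weighted root mean square of the relative rate errors, each capped at one, is $O(\bar\tau/t)$ at time $t$. Here $\bar\tau$ is the weighted root mean square of hop count times round-trip time. The constant depends only on the elasticity bounds, and not on the capacities or the size of the network. For routes of bounded length, no protocol has a better worst-case rate.

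## 1 Introduction

A congestion control protocol can be viewed as a distributed algorithm for the *Network Utility Maximization* (NUM) problem [13, 15]. Links set prices, and each source chooses its rate according to the total price of its route. Beck, Nedić, Ozdaglar and Teboulle [5] showed that this process can be accelerated. They gave each link a stepsize computed from the sources that use it, and proved that the rates converge at the rate $O(1/k)$, where $k$ is the number of iterations.

Three features separate that result from a statement about a running network. First, an iteration must wait for the slowest round trip. Second, the momentum depends on a counter shared by all links, although a network has no common starting time. Third, the stepsizes use the smallest curvature of each utility over its whole range, so the guarantee deteriorates as sources are added, even on a single link. Congestion control asks instead for a time-invariant law whose convergence time, counted in round trips, does not grow with capacity or population.

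Parts of this question have been studied separately. Scalable gain conditions for heterogeneous delays were obtained for linearized dynamics [10, 12, 18]. Global convergence is known for unaccelerated laws under delay-dependent gain conditions [15, 19]. Distributed methods for fair allocation with weak dependence on the data [6, 7, 8, 16] are analyzed in rounds. The closest accelerated result with heterogeneous time scales is that of Zhang and Jaillet [22]. Their bounds depend on an average of the update periods, but the method uses a common schedule, a fixed strong convexity constant and averaged iterates. Acceleration with delayed gradients for strongly convex objectives is studied in [9]. The dual of the NUM problem is in general not strongly convex.

In this paper, we construct a time-invariant price law that removes all three restrictions. Suppose that the demand elasticities lie in $[1/\kappa,\kappa]$. Let $n_i$, $\tau_i$ and $w_i$ be the hop count, the round-trip time and the equilibrium payment of source $i$. We prove that the rates actually sent at time $t$ satisfy

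$$\sum_i w_i\min\Big\{1,\Big(\frac{x_i(t)}{x_i^*}-1\Big)^2\Big\}\le \frac{C}{t^2}\sum_i w_in_i^2\tau_i^2+\text{transient},$$

where $C$ depends only on $\kappa$. The initial state enters only through the transient, which decays exponentially on the time scale $\max_i n_i\tau_i$. We also show that the first term is unavoidable, already for routes of at most two links. To our knowledge, no accelerated global rate was previously known for a time-invariant congestion control law with heterogeneous delays.

Several ingredients come from earlier work. The inertia of a link is modeled on the local scaling of [5]. We use the continuous-time view of acceleration [20], a form of Hessian-driven damping [2], and a quadratic drag of the kind studied in [4]. Truncation is familiar from width-independent methods [1], and labels carried by packets from [11]. The proof splits the network into dissipative parts as in [21], and uses the two classical multipliers for damped wave equations [14]. The main new step is a descent lemma for a single route that holds with delays and uses the *current* curvature of the utility.

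Section 2 describes the problem and the delay model. Section 3 presents the method and its analysis, Section 4 gives the lower bound, and Section 5 concludes.

### 1.1 Notation, Terminology and Basics

We write $[y]_+=\max\{y,0\}$. The moving average of a function $y$ with time constant $\theta$ is

$$(\mathsf M_\theta y)(t)=\int_0^\infty e^{-s}y(t-\theta s)\,ds,\qquad\text{so that}\qquad \theta\frac{d}{dt}\mathsf M_\theta y=y-\mathsf M_\theta y .$$

Relations involving derivatives of locally Lipschitz functions hold almost everywhere.

The letter $C$, like the constant in $O(\cdot)$, denotes a positive number that depends only on $\kappa$ and may change from line to line. The method has one parameter $\varepsilon\le 1/24$, which is taken sufficiently small in terms of $\kappa$. In Sections 3.2 and 3.3 the constants do not depend on $\varepsilon$. After Section 3.3 the value of $\varepsilon$ is fixed, and constants may depend on it.

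## 2 The Network Utility Maximization Problem

Let $\mathcal S$ and $\mathcal L$ be finite sets of sources and links, with capacities $c_l>0$. Source $i$ uses a set $\mathcal L(i)$ of $n_i\ge1$ links, and link $l$ is used by a nonempty set $\mathcal S(l)$ of sources. The NUM problem is

$$\max_{\mathbf x>\mathbf 0}\ \sum_{i\in\mathcal S}u_i(x_i)\qquad\text{s.t.}\qquad\sum_{i\in\mathcal S(l)}x_i\le c_l\quad\text{for all }l\in\mathcal L .$$

**Assumption 1.** *There is $\kappa\ge1$ such that each $u_i$ is twice continuously differentiable on $(0,\infty)$, with $u_i'>0$ and $1/\kappa\le -xu_i''(x)/u_i'(x)\le\kappa$.*

This covers the $\alpha$-fair utilities [17] with arbitrary positive weights and with $\alpha\in[1/\kappa,\kappa]$, where $\alpha$ may vary from source to source. Proportional fairness corresponds to $\kappa=1$. The demand function $d_i=(u_i')^{-1}$ maps $(0,\infty)$ onto itself and satisfies

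$$(p/p')^{\kappa}\le d_i(p')/d_i(p)\le(p/p')^{1/\kappa}\qquad\text{for }p\le p'. \tag{2.1}$$

### 2.1 The Dual and its Properties

Since $u_i'(0+)=\infty$, the problem has a unique solution $\mathbf x^*>\mathbf 0$. Fix a vector of optimal multipliers $\boldsymbol\lambda^*\ge\mathbf 0$. Then

$$p_i^*:=\sum_{l\in\mathcal L(i)}\lambda_l^*=u_i'(x_i^*),\qquad \zeta_l^*:=c_l-\sum_{i\in\mathcal S(l)}x_i^*\ge0,\qquad \zeta_l^*\lambda_l^*=0 .$$

The equilibrium payment of source $i$ is $w_i=p_i^*x_i^*$, and $W=\sum_iw_i$. For a weighted logarithmic utility, $w_i$ is its weight.

Fix a source and drop its index. For a route price $\pi>0$, define

$$m=\pi d(\pi),\qquad q=\frac{x^*}{d(\pi)},\qquad r=\frac{p^*}{\pi},\qquad \varrho=\min\{1,|\log r|\},$$

$$B=\int_{p^*}^{\pi}(x^*-d(y))\,dy,\qquad \Psi=(x^*-d(\pi))(\pi-p^*)=m(1-q)(r-1).$$

The quantity $B$ is the contribution of the source to the dual optimality gap.

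**Lemma 2.1.** *The following statements hold.*

*(a) $(m+w)\varrho^2\le CB$ and $B\le\Psi$.*

*(b) $m|q-1|\le C(B+m\varrho)$. In particular, $mq\le C(B+m)$.*

*(c) The product $(x^*+d(\pi))(p^*+\pi)=m(1+q)(1+r)$ is at most $C\Psi$ if $\varrho=1$. If $\varrho<1$, then this product, $m$ and $w$ are within a factor $C$ of each other, and $|q-1|+|r-1|\le C\varrho$.*

**Proof.** Monotonicity of $d$ gives $B\le\Psi$. Suppose that $|\log r|\le1$. By (2.1), $|x^*-d(y)|$ is within a factor $C$ of $x^*|\log(y/p^*)|$ on the interval of integration, and all claims follow.

Now suppose that $|\log r|>1$. Then $x^*+d(\pi)\le C|x^*-d(\pi)|$ and $p^*+\pi\le C|\pi-p^*|$, which gives (c).

If $\pi>ep^*$, integration over $[\pi/\sqrt e,\pi]$ gives $CB\ge x^*\pi=mq\ge\max\{m,w\}$. If $\pi<p^*/e$, integration over $[\pi,\sqrt e\,\pi]$ gives $CB\ge m$, integration over $[p^*/e,p^*]$ gives $CB\ge w$, and $|q-1|\le1$. This proves (a) and (b). □

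### 2.2 Dual-Based Methods and Delays

We use the standard fluid model with fixed delays [10, 18]. Traffic from source $i$ reaches link $l$ after a time $f_{li}\in[0,\tau_i]$. The price of that link returns to the source after a further time $\tau_i-f_{li}$, where $\tau_i>0$ is the round-trip time. The source sees only the sum of the prices on its route, and responds with its demand:

$$p_i(t)=\sum_{l\in\mathcal L(i)}\lambda_l(t-\tau_i+f_{li}),\qquad x_i(t)=d_i(p_i(t)). \tag{2.2}$$

The synchronous method of [5] gives link $l$ the inertia $\sum_{i\in\mathcal S(l)}n_i/\sigma_i$, where $\sigma_i$ is a strong concavity constant of $u_i$. Consider one link of unit capacity shared by $M$ sources with utility $\log x$, started at half the optimal price. Here $\sigma_i=1$, and the estimate of [5] reads $\|\mathbf x^k-\mathbf x^*\|/\|\mathbf x^*\|\le M^2/k$.

To remove the dependence on $M$, we replace $1/\sigma_i$ by $x_i/p_i$, which is within a factor $\kappa$ of $1/|u_i''(x_i)|$. The difficulty is that this quantity moves with the prices and is already out of date when it reaches a link.

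## 3 A Fast Gradient Method with Delays

### 3.1 The Method

Let $\theta_i$ be the smallest integer power of two with $\theta_i\ge\tau_i/\varepsilon^2$, and set

$$T_i=n_i\theta_i,\qquad \bar T_l=\max_{i\in\mathcal S(l)}T_i,\qquad T=\max_iT_i .$$

> **Fast Dual-Based Method with Delays**
>
> **(A) Source-Rate Update.** Source $i$ sends at the rate (2.2). It labels its traffic with $n_i$, $\theta_i$, $p_i$ and
> $$a_i=\tfrac18\min\{\varepsilon,\ 1-\mathsf M_{\theta_i}p_i/p_i\}.$$
>
> **(B) Load Correction.** At time $t$, link $l$ receives the values of $x_i,p_i,a_i$ from time $t-f_{li}$. It forms
> $$p_{li}=\max\{p_i,\lambda_l/2\},\qquad z_{li}=\min\{\varepsilon,\ n_i(\lambda_l-\mathsf M_{\theta_i}\lambda_l)/p_{li}\},$$
> $$F_{li}(v)=x_i\Big(\frac{p_i}{p_{li}}\Big)^{\kappa}\Big[1-a_i+z_{li}-|z_{li}|z_{li}-\frac{T_iv}{p_{li}}\Big]_+ . \tag{3.1}$$
>
> **(C) Link-Price Update.** Let $v_l$ be the unique solution of $\sum_{i\in\mathcal S(l)}F_{li}(v)=c_l$. Then
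> $$\dot\lambda_l=\max\{v_l,\ -\varepsilon\lambda_l/(4\bar T_l)\}.$$

The dynamic state of a link consists of its price and one moving average for each value of $\theta_i$ that it sees. This amounts to $O(1+\log(\max_i\tau_i/\min_i\tau_i))$ numbers. The link needs no knowledge of the utilities beyond $\kappa$.

For slowly varying prices, step (C) reads approximately

$$\Big(\sum_{i\in\mathcal S(l)}n_i\theta_i^2\frac{x_i}{p_i}\Big)\ddot\lambda_l+\sum_{i\in\mathcal S(l)}x_i|z_{li}|z_{li}=\sum_{i\in\mathcal S(l)}x_i(1-a_i)-c_l .$$

Thus each source contributes inertia according to its own delay. The quadratic drag replaces the iteration counter, and $a_i$ offsets the lag in the feedback. The truncations protect the link against stale labels. This approximation is not used in the proofs.

The initial state is a price history on $(-\infty,0]$. We call a price path *admissible* if it is positive, locally Lipschitz, and satisfies

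$$\dot\lambda_l\ge-\varepsilon\lambda_l/(4\bar T_l). \tag{3.2}$$

Any constant positive prices form an admissible history. From now on, $F_{li}$ stands for $F_{li}(\dot\lambda_l)$.

**Lemma 3.1.** *(a) Along an admissible path, $n_i(\lambda_l-\mathsf M_{\theta_i}\lambda_l)\ge-\varepsilon\lambda_l/2$ for $l\in\mathcal L(i)$, and $|a_i|,|z_{li}|\le\varepsilon$. Moreover,*

$$0\le F_{li}\le2x_i,\qquad F_{li}\lambda_l\le4x_ip_i,\qquad |F_{li}\dot\lambda_l|\le4x_ip_i/T_i . \tag{3.3}$$

*(b) Every admissible history has a unique continuation by the method to all $t\ge0$. On $[0,\infty)$, the functions $\lambda_l$, $\dot\lambda_l$ and $1/p_i$ are bounded. Also $\lambda_l(t)\le\max\{\lambda_l(0),\Lambda_l\}$, where $\Lambda_l$ is defined by $2\sum_{i\in\mathcal S(l)}d_i(\Lambda_l/2)=c_l$.*

**Proof.** (a) By (3.2), $\mathsf M_{\theta_i}\lambda_l\le\lambda_l/(1-\varepsilon/(4n_i))$. This gives the first three bounds. We also have $T_i\dot\lambda_l/p_{li}\ge-\varepsilon/2$. Hence the bracket in (3.1) is at most $2$, and it vanishes when $T_i\dot\lambda_l/p_{li}\ge2$. Since $(p_i/p_{li})^\kappa\le p_i/p_{li}\le 1$, we obtain (3.3).

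(b) Write $F_{li}(v)=[\alpha_i-\gamma_iv]_+$ with $\gamma_i>0$. Then $v_l$ is the maximum of $(\sum_I\alpha_i-c_l)/\sum_I\gamma_i$ over nonempty $I\subseteq\mathcal S(l)$. The prices and their moving averages therefore solve a retarded equation with a locally Lipschitz right-hand side, and a unique local solution exists.

The prices remain positive by (3.2). By (2.1), $F_{li}\le2d_i(p_{li})\le2d_i(\lambda_l/2)$, so $\lambda_l$ decreases whenever it exceeds $\Lambda_l$. Together with $v_l\le\max_i2p_{li}/T_i$, this gives global existence and the bounds on $\lambda_l$ and $\dot\lambda_l$.

Finally, put $\pi(s)=p_i(s+\tau_i)$. Choose $\pi_0<\min_{[-\tau_i,0]}\pi$ with $d_i(2\pi_0)>2\max_lc_l$, and suppose that $\pi$ first reaches $\pi_0$ at a time $s>0$. Then $\pi_0\le p_i(s)\le2\pi_0$. At time $s+f_{li}$, each link of the route has $p_{li}=p_i(s)$ and $F_{li}\le c_l$. Its bracket in (3.1) is thus below $1/2$, which forces $\dot\lambda_l>0$. Hence $\dot\pi(s)>0$, a contradiction. □

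We measure the size of the initial state by

$$J=\mathbf c^T\boldsymbol\lambda(0)+\sum_iJ_i,\qquad J_i=\max_{|s|\le\tau_i}(x_i^*+x_i(s))(p_i^*+p_i(s)).$$

This is bounded in terms of the data, since $p_i(-\tau_i)/2\le p_i(s)\le2\sum_{l\in\mathcal L(i)}\max\{\lambda_l(0),\Lambda_l\}$ for $|s|\le\tau_i$. We can now state the main result.

**Theorem 3.1.** *For every $\kappa\ge1$ there are $\varepsilon>0$ and $C$ with the following property. Consider any network satisfying Assumption 1, any fixed delays as in Section 2.2, and any admissible history. Let*

$$E(t)=\frac1{t^2}\sum_iw_iT_i^2+Je^{-t/(CT)} .$$

*Then, for all $t\ge T$, we have:*

*(1) $\displaystyle\sum_iw_i\min\Big\{1,\Big(\frac{x_i(t)}{x_i^*}-1\Big)^2\Big\}\le CE(t)$.*

*(2) The averages over $[t,2t]$ of the price-weighted overload $\sum_l\lambda_l^*[\sum_{i\in\mathcal S(l)}x_i-c_l]_+$ and of the utility shortfall $\sum_i[u_i(x_i^*)-u_i(x_i)]_+$ are at most $C\big(E(t)+\sqrt{WE(t)}\big)$.*

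Let $\bar\tau^2=\sum_iw_in_i^2\tau_i^2/W$ and $0<\delta<1$. Since $T_i\le2n_i\tau_i/\varepsilon^2$, the sum in (1) stays below $\delta^2W$ after a time

$$O\Big(\frac{\bar\tau}{\delta}+\max_in_i\tau_i\cdot\log\frac{2J}{\delta^2W}\Big).$$

In the example of Section 2.2 we have $J=O(W)$, so this time does not depend on $M$.

Every trajectory of the method is admissible. Hence, if capacities or utilities change, the theorem applies again as soon as the traffic in flight has arrived. No link has to detect the change or restart.

### 3.2 Estimates Along a Single Route

Fix a source, drop its index, and take $\theta$ as the unit of time. The round-trip time becomes $h\le\varepsilon^2$. We follow the traffic sent at time $s$ and record the prices that it meets:

$$\mu_l(s)=\lambda_l(s+f_l),\qquad \pi(s)=\sum_l\mu_l(s),\qquad F_l(s)=F_{li}\text{ at time }s+f_l .$$

Then $p(s)=\pi(s-h)$, so a single delay remains. The quantities of Section 2.1 are evaluated at $\pi(s)$. In particular, the product $x_ip_i$ in (3.3) equals $m(s-h)$. Sums over $l$ run over the route, and $\langle\cdot\rangle=\frac1n\sum_l$.

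We introduce the normalized price velocities, their smoothed versions, and truncations of both:

$$V_l=\frac{n\dot\mu_l}{\pi},\qquad S_l=\min\{V_l,\tfrac12\},\qquad X_l=V_l-S_l,$$

$$U_l=\frac{n(\mu_l-\mathsf M_1\mu_l)}{\pi},\qquad Y_l=\min\{U_l,\varepsilon\},\qquad R_l=S_l-Y_l .$$

With $g=\langle S\rangle$ and $j=\langle X\rangle\ge0$, we have

$$\dot\pi/\pi=g+j,\qquad \dot U_l=V_l-U_l-(g+j)U_l,\qquad \dot m/m=\eta\,(g+j), \tag{3.4}$$

where $\eta=d\log m/d\log\pi\in[-\kappa,1]$. By (3.2) and Lemma 3.1(a),

$$V_l\ge-\frac{\varepsilon\mu_l}{4\pi},\qquad -\frac{\varepsilon\mu_l}{2\pi}\le U_l\le\frac{n\mu_l}{\pi}. \tag{3.5}$$

Thus $|S_l|\le\frac12$ and $|Y_l|\le\varepsilon$. The dissipation and its recent total are

$$D=j+g^2+\langle R^2\rangle+\langle|Y|^3\rangle+\varepsilon\langle U-Y\rangle,\qquad N(s)=\int_{s-h}^smD .$$

Note that $D\le j+2$.

Let $I$ be an interval of length at most $2h$. If $\int_Ij\le\varepsilon$, then $\log\pi$ varies by at most $2\varepsilon$ on $I$, and $m$ varies by a factor of at most $2$. If $\int_Ij>\varepsilon$, then each point of $I$ lies in a subinterval on which $j$ has integral exactly $\varepsilon$. Therefore

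$$\int_Ij>\varepsilon\quad\Longrightarrow\quad\max_Im\le\frac2\varepsilon\int_ImD . \tag{3.6}$$

We call a time $s$ *calm* if $\int_{s-h}^sj\le\varepsilon$, and *rough* otherwise. At rough times, (3.6) gives

$$m(s)+m(s-h)\le4N/\varepsilon, \tag{3.7}$$

and the crude bounds (3.3) will suffice. At calm times we expand $\Phi_l:=F_l/d(\pi)$.

**Lemma 3.2.** *Let $s$ be calm and let $\Delta=\log(\pi/p)$. Then $|\Delta|\le2\varepsilon$ and $m\Delta^2\le4\varepsilon N$, and the following statements hold.*

*(a) There are numbers $\gamma=-a+O(|\Delta|)$, independent of $l$, and $X_l'\in[0,2X_l]$ such that*

$$\Phi_l=1+\gamma-R_l-|Y_l|Y_l-X_l'+O\big(|\Delta|(|R_l|+|Y_l|)\big).$$

*Moreover, $\frac34-2[V_l]_+\le\Phi_l\le3$, and $\Phi_l\le\frac34$ if $X_l>0$.*

*(b) $-ag\le-\frac1{16}g^2+\frac14\langle R^2\rangle+\frac\varepsilon2\langle U-Y\rangle+CN/m$.*

*(c) $m\gamma^2\le C(mD+N)$ and $(\Phi_l-1)^2\le C(\gamma^2+R_l^2+Y_l^2+X_l)$.*

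**Proof.** All integrals in this proof are over $[s-h,s]$. Since $\Delta=\int(g+j)$, we have $|\Delta|\le2\varepsilon$ and $\Delta^2\le2h\int g^2+2\varepsilon\int j$. As $m$ varies by a factor of at most $2$, this gives $m\Delta^2\le4\varepsilon N$.

(a) Since $\mu_l\le\pi\le2p$, we have $p_{li}=p$. Hence

$$\Phi_l=\frac{d(p)}{d(\pi)}\big[1-a+z_l-|z_l|z_l-e^\Delta S_l-e^\Delta X_l\big]_+ ,$$

where $d(p)/d(\pi)=1+O(|\Delta|)$ and $z_l=\min\{\varepsilon,e^\Delta U_l\}=Y_l+O(|\Delta Y_l|)$. Without its last term, the expression in brackets is positive. It equals $\frac12+O(\varepsilon)$ when $X_l>0$. All claims follow with $\gamma=(1-a)d(p)/d(\pi)-1$.

(b) Let $b=\min\{\varepsilon,\langle U\rangle\}$, so that $8a(s)=b(s-h)$. We have $g=\langle R\rangle+\langle Y\rangle$ and $0\le b-\langle Y\rangle\le\min\{2\varepsilon,\langle U-Y\rangle\}$. Thus, at all times,

$$(g-b)^2\le2\langle R^2\rangle+4\varepsilon\langle U-Y\rangle,\qquad b^2\le CD .$$

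Averaging the second identity in (3.4) gives $|\dot b|\le2(|g|+j)+|b|$. Therefore

$$m(b-8a)^2\le Cm\Big(h\int D+\varepsilon\int j\Big)\le CN .$$

It remains to use

$$-16ag\le(g-8a)^2-g^2\le2(g-b)^2+2(b-8a)^2-g^2 .$$

(c) The bounds on $b$, $b-8a$ and $\Delta$ give the first inequality. The second follows from (a) and $|\Phi_l-1|\le2$. □

### 3.3 A Descent Lemma with Delays

Let $\chi(U)=\int_0^U\min\{y,\varepsilon\}\,dy$. Then

$$\tfrac12Y_l^2\le\chi(U_l)\le Y_lU_l=Y_l^2+\varepsilon(U_l-Y_l).$$

Define the energy of the route and the power that it delivers to the links by

$$H=B+m\langle\chi(U)\rangle,\qquad P_l=(F_l-x^*)\dot\mu_l .$$

**Lemma 3.3.** *If $\varepsilon$ is sufficiently small in terms of $\kappa$, then:*

*(a) $\sum_lP_l+\dot H\le-\frac1{32}mD+N/(128\varepsilon^2)$.*

*(b) $\sum_l|P_l|\le C(H+mD+mqj)+N/\varepsilon^2$, and $mqj\le\dot B+C(H+mD)$.*

*(c) For every $t$, $\displaystyle\sum_l\int_{t-h}^{t-f_l}P_l\le\tfrac14H(t-h)+C\int_{t-2h}^tmD$.*

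**Proof.** We repeatedly use the inequality $|y|Y_l^2\le\sqrt\varepsilon\,(y^2+|Y_l|^3)$, which holds for all real $y$.

(a) By (3.4),

$$\frac1m\frac d{ds}\big(m\langle\chi(U)\rangle\big)=\langle RY\rangle+\langle XY\rangle-\varepsilon\langle U-Y\rangle+(g+j)\langle\eta\chi(U)-YU\rangle .$$

The last average lies between $-(\kappa+1)\langle YU\rangle$ and $0$, and $-(g+j)\le\min\{|g|,\varepsilon\}$. Hence, at all times,

$$\frac1m\frac d{ds}\big(m\langle\chi(U)\rangle\big)\le\langle RY\rangle-\varepsilon\langle U-Y\rangle+C\sqrt\varepsilon D . \tag{3.8}$$

We also have

$$\sum_lP_l+\dot B=\sum_lF_l\dot\mu_l-m(g+j)=m\langle(\Phi-1)V\rangle . \tag{3.9}$$

Suppose that $s$ is calm. By Lemma 3.2(a), $(\Phi_l-1)X_l\le-X_l/4$ and $X_l'S_l\ge0$. It follows that

$$\langle(\Phi-1)V\rangle\le-\frac j4-ag-\langle(R+|Y|Y)(R+Y)\rangle+C|\Delta|\big(|g|+\langle R^2+Y^2\rangle\big).$$

Using $|\Delta g|\le\varepsilon g^2+\Delta^2/\varepsilon$, the bounds on $\Delta$ and Lemma 3.2(b), we bound the right-hand side by

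$$-\frac j4-\frac{g^2}{16}-\frac34\langle R^2\rangle-\langle|Y|^3\rangle+\frac\varepsilon2\langle U-Y\rangle-\langle RY\rangle+C\sqrt\varepsilon D+\frac{CN}m .$$

Adding (3.8) cancels $\langle RY\rangle$ and gives

$$\sum_lP_l+\dot H\le-\big(\tfrac1{16}-C\sqrt\varepsilon\big)mD+CN .$$

Suppose now that $s$ is rough. By (3.3), the expression in (3.9) is at most $4m(s-h)+m/2-mj$. The quantities $g,R_l,Y_l$ are bounded, so (3.7) and (3.8) give

$$\sum_lP_l+\dot H\le-(1-C\sqrt\varepsilon)mD+CN/\varepsilon .$$

Both cases imply (a) for small $\varepsilon$.

(b) We have $P_l=m(\Phi_l-q)V_l/n$. At a calm time,

$$\sum_l|P_l|\le m\langle|\Phi-1||S|\rangle+m|q-1|\langle|S|\rangle+m(3+q)j .$$

The first claim follows from Lemma 3.2(c), Lemma 2.1(a),(b) and $m\langle S^2+Y^2\rangle\le C(H+mD)$. At a rough time, $\sum_l|P_l|\le4m(s-h)+mq(\frac12+j)$, and we use (3.7) and Lemma 2.1(b).

For the second claim, write $mqj=\dot B+mj-m(q-1)g$. By Lemma 2.1, $m|q-1||g|\le C(B+mg^2)$.

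(c) Let $I=[t-2h,t]$. Suppose first that $\int_Ij>\varepsilon$. By (3.2) and (3.3), the left-hand side is at most $4h\max_Im+hx^*\pi(t-h)$. Since $x^*\pi=mq\le C(B+m)$, the claim follows from (3.6).

Suppose next that $\int_Ij\le\varepsilon$. We have $mqj\le C(Hj+mD)$. By (a) and (b), both $\dot H$ and $\sum_l|P_l|$ are therefore at most

$$C(1+j)H+C(mD+N/\varepsilon^2).$$

Over $[t-h,t]$, the integral of $1+j$ is at most $2\varepsilon$, and that of $N/\varepsilon^2$ is at most $\int_ImD$. Gronwall's inequality gives $H\le2H(t-h)+C\int_ImD$ on this interval. Consequently,

$$\int_{t-h}^t\sum_l|P_l|\le C\varepsilon H(t-h)+C\int_ImD,$$

which proves (c) for small $\varepsilon$. □

The value of $\varepsilon$ is now fixed.

### 3.4 Comparison with the Optimal Prices

To obtain a rate, we need a second inequality that involves $\boldsymbol\lambda^*$. Define

$$Q_l=(F_l-x^*)(\mu_l-\lambda_l^*),\qquad y=\max_l|Y_l|,$$

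$$\Xi=my^2+nmD+nN,\qquad \Theta(s)=\Psi(s)+\Psi(s-h)+\Xi(s).$$

Then $H\le\Theta$. Each of $y^3$, $R_l^2$, $X_l$ and $\varepsilon(U_l-Y_l)$ is at most $nD$.

Routes whose price is far below its optimal value need separate treatment. Let $r_0=4^\kappa$. By (2.1), $r\ge r_0$ implies $q\le\frac14$. Put

$$G(\pi)=d(\pi)[p^*-r_0\pi]_+,\qquad \Omega(\pi)=\int_\pi^\infty\frac{G(v)}v\,dv,\qquad \omega=n(g+j)+\frac\varepsilon4,\qquad \Gamma=G(\pi)\omega .$$

By (3.5), $\omega\ge\sum_l[V_l]_+\ge j$. From the definitions and (2.1),

$$0\le\Gamma=\frac\varepsilon4G-n\dot\Omega,\qquad G\le2\Psi,\qquad 0\le\Omega\le\kappa G . \tag{3.10}$$

Finally, let

$$\hat r=\min\{r,2r_0\},\qquad \nu_l=\frac{\lambda_l^*}{p^*},\qquad \xi_l=\frac{\mu_l}\pi-\nu_l\hat r,\qquad \Pi=m\sum_lU_l\xi_l .$$

**Lemma 3.4.** *We have:*

*(a) $\displaystyle\sum_lQ_l+\dot\Pi\le-\frac14\Psi+2\Gamma+\frac2\varepsilon\int_{s-h}^s\Gamma+C\Xi$.*

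*(b) $|\Pi|+\sum_l|Q_l|\le C(\Theta+\sqrt{w\Theta})$.*

**Proof.** (a) Note that $\sum_l\nu_l=1$, $\sum_l\xi_l=1-\hat r$ and $\sum_l|\xi_l|\le C$. Since $Q_l=m(\Phi_l-q)(\mu_l/\pi-\nu_lr)$,

$$\frac1m\sum_lQ_l=\sum_l(\Phi_l-1)\xi_l-(1-q)(\hat r-1)-(r-\hat r)\sum_l\nu_l(\Phi_l-q).$$

At all times,

$$\Phi_l\ge\frac34-2\omega-\frac1\varepsilon\int_{s-h}^s\omega .$$

At calm times this follows from Lemma 3.2(a), and at rough times the right-hand side is negative.

We have $(1-q)(\hat r-1)\ge0$. If $r>\hat r$, then $\frac34-q\ge\frac12(1-q)$. For $s'\in[s-h,s]$, (3.2) gives $\pi(s')\le2\pi(s)$ and $d(\pi(s))\le2d(\pi(s'))$. Hence the quantity $m(r-\hat r)=d(\pi)[p^*-2r_0\pi]_+$, evaluated at $s$, is at most $G(\pi(s))$ and at most $2G(\pi(s'))$. Combining these facts,

$$\sum_lQ_l\le m\sum_l(\Phi_l-1)\xi_l-\frac\Psi2+2\Gamma+\frac2\varepsilon\int_{s-h}^s\Gamma . \tag{3.11}$$

We next differentiate $\Pi$. By (3.4), $\dot U_l=R_l+X_l-(U_l-Y_l)-(g+j)U_l$. Also $|g+j|\le\langle|V|\rangle$ and $\sum_l|\dot\xi_l|\le C\langle|V|\rangle$. Therefore

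$$\frac{\dot\Pi}m=\sum_lR_l\xi_l+O\big(nD+\langle|V|\rangle\max_l|U_l|\big).$$

Now $\max_l|U_l|\le\min\{n,\,y+nD/\varepsilon\}$ and $\langle|V|\rangle\le j+\min\{\frac12,\,y+\sqrt D\}$. Thus

$$\dot\Pi=m\sum_lR_l\xi_l+O(\Xi). \tag{3.12}$$

At a calm time, Lemma 3.2 gives

$$m\sum_l(\Phi_l-1+R_l)\xi_l=m\gamma(1-\hat r)+O(\Xi)\le\frac\Psi4+C\Xi .$$

For the last step we used $|1-\hat r|\le C\varrho$, $m\varrho^2\le C\Psi$ and $m\gamma^2\le C\Xi$. At a rough time, the same sum is at most $\sum_lF_l\mu_l+Cm\le CnN$, by (3.3) and (3.7). Adding (3.11) and (3.12) proves (a).

(b) By Lemma 2.1(c), $m\le C(\Psi+w)$. It therefore suffices to prove the bound $C(\Theta+\sqrt{m\Theta})$. For $\Pi$, it follows from $|\Pi|\le Cm(y+nD)$.

At a calm time, $\sum_l|Q_l|\le m(1+r)\max_l|\Phi_l-q|$. If $\varrho=1$, this is at most $C\Psi$. If $\varrho<1$, it is at most $Cm(\varrho+\max_l|\Phi_l-1|)\le C\sqrt{m\Theta}$, by Lemma 3.2(c).

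At all times, (3.3) gives

$$\sum_l|Q_l|\le4n\,m(s-h)+2d(p)p^*+x^*(\pi+p^*). \tag{3.13}$$

At a rough time this is at most $C\Theta$, by Lemma 2.1(c) and (3.7). □

### 3.5 The Rate of Convergence

We now integrate the two inequalities against weights shared by all links. The weights appear only in the analysis. Fix $t\ge T$ and a large constant $K$. In the original unit of time, define for $s\ge0$

$$\beta(s)=\frac1{KT+\min\{[s-t/2]_+,\,t/2\}},\qquad A(s)=\frac1{\beta(s)^{3}}\exp\Big(-\frac{[t/2-s]_+}{KT}-\beta(t)[s-t]_+\Big).$$

These functions satisfy

$$\beta\le\frac1{KT},\qquad|\dot A|\le3\beta A,\qquad\Big|\frac d{ds}(\beta A)\Big|\le4\beta^2A, \tag{3.14}$$

$$\frac1{A(t)}\int_0^\infty\beta^3A\le\frac8{t^2},\qquad\frac{A(0)}{A(t)}\le e^{-t/(2KT)} . \tag{3.15}$$

For the fixed source $i$, define the following integrals in the time of the links:

$$\mathcal P_t=\sum_l\int_0^tA\,(F_{li}-x_i^*)\dot\lambda_l,\qquad \mathcal Q=\sum_l\int_0^\infty\beta A\,(F_{li}-x_i^*)(\lambda_l-\lambda_l^*).$$

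Let $\mathcal P_\infty$ be the first expression with upper limit $\infty$ and the same weight $A$.

When we pass to the time unit $\theta$, we multiply $\beta$ by $\theta$. The three integrals and the derivative bounds in (3.14) are unchanged, and $n\beta\le1/K$. In this unit we write

$$\mathcal I(f)=\int_0^\infty\beta Af,\qquad \mathcal D=\int_0^\infty AmD,\qquad \mathcal W=wn^2\int_0^\infty\beta^3A,\qquad \iota=A(0)J_i .$$

The weight $A$ decays exponentially. By Lemma 3.1(b), all integrals below are finite and there are no boundary terms at infinity.

**Lemma 3.5.** *There are constants $K_1\ge1$, $K_2\ge3(1+K_1)$ and $K\ge4K_2/\varepsilon$, depending only on $\kappa$, such that*

$$\mathcal P_t+K_1\mathcal P_\infty+K_2\mathcal Q\le-\tfrac14A(t)B(t-h)-\mathcal I(\Theta)+C(\mathcal W+\iota).$$

**Proof.** Until the last paragraph, $K$ is sufficiently large and the constants do not depend on it.

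*Initial terms.* On $[-2h,0]$ we have $(x^*+d(\pi))(p^*+\pi)\le J_i$. We also have $mj=x^*\dot\pi-\dot B-mg$ and $\sum_l|P_l|\le4m(s-h)+x^*(\dot\pi+\pi)$. Together with (3.5), (3.10) and (3.13), these give

$$H(0)+\int_{-h}^0\Big(mD+\Psi+\sum_l|P_l|\Big)\le CJ_i,$$

$$|\Pi(0)|+n\Omega(\pi(0))+\int_{-h}^0\Big(\Gamma+\sum_l|Q_l|\Big)\le CnJ_i .$$

The second group always carries a factor $\beta\le1/n$. All initial terms are therefore $O(\iota)$.

*Shifts.* On an interval of length $2h$, the weights $A$ and $\beta A$ change by a factor $1+O(\beta)$, which lies in $[\frac12,2]$. By Fubini's theorem,

$$\int_0^\infty AN\le2h\mathcal D+C\iota,\qquad \mathcal I\Big(\int_{s-h}^s\Gamma\Big)\le2h\,\mathcal I(\Gamma)+C\iota, \tag{3.16}$$

and similarly $\mathcal I(\Theta)\le3\mathcal I(\Psi)+\mathcal I(\Xi)+C\iota$.

In the time of the source, link $l$ carries the weight $A(s+f_l)$. Replacing it by $A(s)$ and starting the integrals at $s=0$ changes $\mathcal P_t$ and $\mathcal P_\infty$ by at most

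$$C\,\mathcal I\Big(\sum_l|P_l|\Big)+C\iota\le C\,\mathcal I(\Theta)+C\iota .$$

Here we used Lemma 3.3(b) and the bound $\mathcal I(\dot B)\le4\mathcal I(\beta B)$, which follows by integration by parts. By Lemma 3.4(b), the corresponding replacement changes $\mathcal Q$ by at most $C\,\mathcal I(\beta\Theta+\beta\sqrt{w\Theta})+C\iota$.

*The power terms.* Integrate Lemma 3.3(a) against $A$. By (3.16), $h\le\varepsilon^2$ and $H\le\Theta$,

$$\mathcal P_\infty\le-\frac{\mathcal D}{64}+C\,\mathcal I(\Theta)+C\iota . \tag{3.17}$$

In $\mathcal P_t$, the integral for link $l$ ends at source time $t-f_l$. We integrate Lemma 3.3(a) up to $t-h$. On the remaining intervals we freeze the weight at $A(t-h)$, at a cost of the same form as above, and apply Lemma 3.3(c). This gives

$$\mathcal P_t\le-\tfrac14A(t)H(t-h)+C\big(\mathcal D+\mathcal I(\Theta)+\iota\big). \tag{3.18}$$

*The comparison term.* By (3.10) and integration by parts,

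$$\mathcal I(\Gamma)\le(\varepsilon/2+C/K)\,\mathcal I(\Psi)+C\iota .$$

Integrate Lemma 3.4(a) against $\beta A$. By (3.16), the two terms containing $\Gamma$ contribute at most $3\mathcal I(\Gamma)+C\iota\le\mathcal I(\Psi)/8+C\iota$. We integrate $\dot\Pi$ by parts and use Lemma 3.4(b). The result is

$$\mathcal Q\le-\frac{\mathcal I(\Psi)}8+C\,\mathcal I(\Xi)+C\,\mathcal I\big(\beta\Theta+\beta\sqrt{w\Theta}\big)+C\iota .$$

By Young's inequality, the third term is at most $\mathcal I(\Theta)/96+C\mathcal W$. Hence

$$\mathcal Q\le-\frac{\mathcal I(\Theta)}{32}+C\big(\mathcal I(\Xi)+\mathcal W+\iota\big). \tag{3.19}$$

*The drag.* This step produces the accelerated rate. Distinguishing the cases $y\ge\sqrt K\,n\beta$ and $y<\sqrt K\,n\beta$, and using $y^3\le nD$, we obtain

$$\beta y^2\le D/\sqrt K+Kn^2\beta^3 .$$

Since $m\le C(\Psi+w)$ and $n\beta\le1/K$, it follows that

$$\mathcal I(\Xi)\le\frac C{\sqrt K}\big(\mathcal D+\mathcal I(\Theta)\big)+CK\mathcal W+C\iota . \tag{3.20}$$

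Let $C\ge1$ be a common constant for (3.17)–(3.20). Take $K_1=64(C+1)$ and $K_2=32(C+K_1C+2)$. Then

$$\mathcal P_t+K_1\mathcal P_\infty+K_2\mathcal Q\le-\tfrac14A(t)H(t-h)-\mathcal D-2\mathcal I(\Theta)+K_2C\,\mathcal I(\Xi)+O(\mathcal W+\iota).$$

Choose $K\ge4K_2/\varepsilon$ so large that $K_2C^2\le\sqrt K$. The lemma follows from (3.20) and $H\ge B$. □

The capacity equation in step (C) now couples the estimates for the different routes.

**Proof of Theorem 3.1.** We return to the original unit of time. Let $\zeta_l=c_l-\sum_{i\in\mathcal S(l)}F_{li}$. By step (C), $\zeta_l\ge0$, and $\zeta_l>0$ only when (3.2) holds with equality. Since $\zeta_l^*\lambda_l^*=0$,

$$\sum_{i\in\mathcal S(l)}(F_{li}-x_i^*)\dot\lambda_l=\zeta_l^*\dot\lambda_l+\frac{\varepsilon\zeta_l\lambda_l}{4\bar T_l},\qquad \sum_{i\in\mathcal S(l)}(F_{li}-x_i^*)(\lambda_l-\lambda_l^*)\ge\zeta_l^*\lambda_l-\zeta_l\lambda_l .$$

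Sum the left-hand side of Lemma 3.5 over the sources, and group the terms by link. The terms containing $\zeta_l\lambda_l$ have a nonnegative total, because $K_2\beta\le\varepsilon/(4T)$. Integrate $\zeta_l^*\dot\lambda_l$ by parts. The boundary term at $t$ is nonnegative. So is the total of the integrals of $\zeta_l^*\lambda_l$, because $(1+K_1)|\dot A|\le K_2\beta A$. Since $\zeta_l^*\le c_l$, the whole sum is at least $-(1+K_1)A(0)\mathbf c^T\boldsymbol\lambda(0)$.

Let $B_i(s)$ and $\Psi_i(s)$ now denote the quantities of Section 2.1 at the price $p_i(s)$. Recall that $p(s)=\pi(s-h)$. Lemma 3.5 yields

$$\frac{A(t)}4\sum_iB_i(t)+\int_0^\infty\beta A\sum_i\Psi_i\le C\sum_iw_iT_i^2\int_0^\infty\beta^3A+CA(0)J .$$

Since $t\ge T$, we have $\beta A\ge A(t)/(Ct)$ on $[t,2t]$. Dividing by $A(t)$ and using (3.15), we conclude that

$$\sum_iB_i(t)+\frac1t\int_t^{2t}\sum_i\Psi_i\le CE(t).$$

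(1) This follows from Lemma 2.1(a), since $\min\{1,|x_i/x_i^*-1|\}\le C\varrho_i$ by (2.1).

(2) By Lemma 2.1, $p_i^*|x_i-x_i^*|\le C(\Psi_i+\sqrt{w_i\Psi_i})$. The price-weighted overload is at most $\sum_ip_i^*|x_i-x_i^*|$. By concavity,

$$u_i(x_i^*)-u_i(x_i)\le p_i(x_i^*-x_i)=\Psi_i+p_i^*(x_i^*-x_i).$$

The Cauchy–Schwarz inequality completes the proof. □

## 4 A Matching Lower Bound

We now show that the first term of $E(t)$ cannot be improved in general. The argument is the usual one of information traveling along a chain (see, e.g., [3]). A related lower bound for tâtonnement appears in [6].

By a *protocol* we mean any deterministic rule in which each utility is initially known only to its source, and in which sources exchange messages with their own links subject to the delays. Messages and computations are otherwise unrestricted.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For every protocol and all $t\ge\tau>0$, there is a network with weighted logarithmic utilities, $n_i\le2$ and $\tau_i=\tau$ on which*

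$$\sum_iw_i\min\Big\{1,\Big(\frac{x_i(t)}{x_i^*}-1\Big)^2\Big\}\ge\frac c{t^2}\sum_iw_in_i^2\tau_i^2 .$$

**Proof.** Take $M=2\lceil t/\tau\rceil+2$ sources with utilities $w_i\log x_i$. For $1\le k<M$, link $k$ imposes $x_k+x_{k+1}\le2$. All one-way delays equal $\tau/2$. Let $w_M=1$, and let $w_i=2$ for $1<i<M$. We compare two values of $w_1$.

If $w_1=1$, then all optimal rates and link prices equal $1$.

If $w_1=2$, then the optimal rates are $1+\frac1{2M-1}$ for odd $i$ and $1-\frac1{2M-1}$ for even $i$. Indeed, all constraints are tight, and the optimality conditions hold with the positive prices

$$\lambda_k^*=\frac{2M-1}{2M(M-1)}\cdot\begin{cases}2M-k-1,&k\text{ odd},\\ k,&k\text{ even}.\end{cases}$$

Information about $w_1$ needs a time $(i-1)\tau$ to reach source $i$. Each source $i>M/2$ therefore has the same rate at time $t$ in both networks. Its relative error is at least $1/(8M)$ in one of them. Hence, in one of the two networks, the left-hand side is at least $1/(256M)$.

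Finally, $M\le6t/\tau$ gives $\sum_iw_in_i^2\tau^2/t^2\le288/M$, and the result follows. □

On these networks, started from unit prices, we have $J=O(M)$ and $T=O(\tau)$. The transient in Theorem 3.1 is then at most a constant multiple of the first term, so the upper and lower bounds agree up to a constant factor.

## 5 Conclusion

We have considered the NUM problem with fixed heterogeneous delays and demands of bounded elasticity. A time-invariant price law attains the accelerated rate $O(1/t)$ for the rates actually sent, with a constant that is independent of the capacities and of the numbers of sources and links. In the leading term, each source contributes only through its own payment, route length and round-trip time. The rate is optimal for routes of bounded length.

The result has several limits. It concerns the fluid model and a weighted mean of the errors, and it does not assert feasibility at finite times. The constants have not been optimized, and the value of $\varepsilon$ given by the proof is very small. We have not determined the best dependence on the route lengths, nor whether the rate survives time-varying delays.
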